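# Instance-Optimal SQ Lower Bounds for Non-Gaussian Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Statistical Query (SQ) complexity of Non-Gaussian Component Analysis (NGCA) for an arbitrary hidden distribution. Diakonikolas, Kane, Ren and Sun showed that moment matching alone implies SQ hardness. We remove this last assumption and prove a lower bound that is attained instance by instance.

Consider two statistics of a sample in $\mathbb R^n$: its norm, and its correlation with the hidden direction observed through Gaussian noise of variance $1/(2k)$. Let $\Delta_k$ be the total variation distance between the laws of this pair under the two hypotheses. Suppose that $1\ll k\ll n$ and $\Delta_k=e^{-o(k)}$. We show that $e^{(1-o(1))k}$ queries are necessary at tolerance $(2+o(1))\Delta_k$, and that $e^{(1+o(1))k}$ queries suffice at tolerance $(1-o(1))\Delta_k$. We also give characterizations for recovering the direction, for hidden subspaces, and for the VSTAT oracle. As applications, we find the query–tolerance tradeoff of a fixed hidden distribution and the optimal tolerance exponent for learning periodic functions.

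## 1 Introduction

In Non-Gaussian Component Analysis (NGCA) [BKS+06], a high-dimensional distribution is standard Gaussian except on an unknown low-dimensional subspace, which is to be detected or found. Many learning problems contain NGCA as a special case, so its hardness in the Statistical Query (SQ) model is a common source of lower bounds. This paper asks how strong such a lower bound can be for a given instance.

**SQ Model.** In the model of Kearns [Kea98], an algorithm sees its input distribution only through approximate expectations.

**Definition 1.1 (SQ Model).** For a distribution $D$, the oracle $\mathrm{STAT}(\tau)$ receives a measurable function $f$ with values in $[-1,1]$ and returns $\mathbf E_D[f]$ up to an adversarial error of at most $\tau$, the *tolerance*. The oracle $\mathrm{VSTAT}(N)$ of [FGRVX17] receives $f$ with values in $[0,1]$ and returns $p=\mathbf E_D[f]$ up to error $\max(1/N,\sqrt{p(1-p)/N})$. Algorithms may be randomized and adaptive.

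Write $\mathcal N_n$ for the standard Gaussian on $\mathbb R^n$ and $\mathbf O_{n,m}$ for the set of $n\times m$ matrices with orthonormal columns, where $m<n$. We allow each sample to carry a label. A constant label gives the usual problem.

**Definition 1.2 (NGCA).** Let $A$ be the law of a pair $(t,y)$, where $t\in\mathbb R^m$ and $y$ is a label. For $V\in\mathbf O_{n,m}$, let $\mathbf P^A_V$ be the law of $(x,y)$, where $x=Vt+(I-VV^\top)g$ and $g\sim\mathcal N_n$ is independent of $(t,y)$. The *testing problem* is to distinguish the following cases, with probability $2/3$ in each:

- $H_0$: $x\sim\mathcal N_n$, and $y$ is drawn independently from its marginal.
- $H_1$: $(x,y)\sim\mathbf P^A_V$ for a uniformly random $V\in\mathbf O_{n,m}$.

When $m=1$ we write $v$ for $V$.

SQ hardness was proved in [DKS17] when $A$ matches $d$ Gaussian moments and has finite chi-squared distance from the Gaussian. The second condition was removed in [DKRS23]. Suppose that $d$ is even, $m,d\le n^\lambda/\log n$, and the moments match up to error $\nu$. That paper shows that testing requires $2^{n^{\Omega(c)}}$ queries or tolerance
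$$O_{m,d}\big(n^{-((1-\lambda)/4-c)d}\big)+(1+o(1))\nu .$$
The result was extended to labeled samples in [DIKR25].

The exponent $1/4$ is optimal for the worst $A$; see [DKRS23, Appendix D] and the example in [DKLP25]. For a given $A$, however, the bound can be far from the truth, and it does not say how much is gained from additional queries. Other lower bounds [DPLB24, JKMS25, CMZZ25, LM26] use $L^2$ quantities, such as harmonic coefficients or inner products of likelihood ratios. These need not reflect what a bounded query can see. Feldman [Fel17] characterized the SQ complexity of every decision problem by a statistical dimension. That parameter is an optimization over all bounded functions on $\mathbb R^n$, and the difficulty lies in evaluating it.

### 1.1 Our Results

#### 1.1.1 Main Result

With about $e^k$ queries, an algorithm can guess a direction whose correlation with $v$ is $\sqrt{2k/n}$. It can then examine the projection of the sample on that direction, together with the norm and the label. We show that this strategy is optimal for every $A$. The information it obtains is captured by the following statistic.

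**Definition 1.3 (Sketch).** For $k>0$, the *$k$-sketch* of $(x,y)$ is
$$\Big(y,\ \|x\|,\ \frac{V^\top x}{\|x\|}+\frac{g}{\sqrt{2k}}\Big),\qquad g\sim\mathcal N_m\text{ independent of }(x,y).$$
Let $S_0^k$ and $S_1^k$ be its laws under $H_0$ and under $\mathbf P^A_V$. Neither depends on $V$. Set $\Delta_k=d_{\mathrm{TV}}(S_0^k,S_1^k)$.

**Theorem 1.4 (Main Result).** For every $\epsilon\in(0,1)$ there is $c>0$ such that the following holds for $m=1$, every $A$, and all $1/c\le k\le cn$.

1. Every SQ algorithm for the testing problem uses either a tolerance below $(2+\epsilon)\Delta_k+e^{-ck}$ or at least $e^{(1-\epsilon)k}$ queries.
2. If $\Delta_k\ge e^{-ck}$, then $e^{(1+\epsilon)k}$ non-adaptive queries of tolerance $(1-\epsilon)\Delta_k$ suffice.

Nothing is assumed about $A$. It may be singular, may have no moments, and may depend on $n$. The theorem locates the tolerance within a factor $2+o(1)$ and the logarithm of the number of queries within a factor $1+o(1)$. The factor $2$ arises because the oracle may err under both hypotheses, and it also appears in [Fel17].

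Because of the term $e^{-ck}$, the theorem does not describe algorithms with $Q$ queries and tolerance below about $Q^{-c}$. Our upper bounds count queries, not running time.

#### 1.1.2 Extensions

The norm alone can distinguish the hypotheses without revealing anything about $v$. For recovery we therefore replace $H_0$ by the spherical average $\mathbf E_v[\mathbf P_v^A]$. Let $\Delta_k^\circ$ be the resulting distance between sketches.

**Theorem 1.5 (Recovery).** For all $\epsilon,\eta\in(0,1)$ there is $c>0$ such that the following holds for $m=1$, every $A$, and all $1/c\le k\le cn$.

1. Suppose an algorithm makes at most $e^{(1-\epsilon)k}$ queries of tolerance $(2+\epsilon)\Delta^\circ_k+e^{-ck}$. For a suitable oracle, its output equals a random variable independent of $v$ with probability at least $1-e^{-ck}$.
2. If $\Delta_k^\circ\ge e^{-ck}$, then $n^2e^{(1+\epsilon)k/(1-\eta^2)}$ non-adaptive queries of tolerance $(1-\epsilon)\Delta_k^\circ$ find, with probability $2/3$, a unit vector $\hat v$ with $|\langle \hat v,v\rangle|\ge\eta$.

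For hidden subspaces, we determine the logarithm of the number of queries up to a factor $O(m^2)$.

**Theorem 1.6 (Hidden Subspaces).** There is a universal $C$ such that the following holds for every $A$, whenever $k\ge C$ and $m+k\le n/C$.

1. Testing requires either a tolerance below $4\Delta_{Cmk}+e^{-k}$ or at least $e^k/6$ queries.
2. If $\Delta_k>0$, then $Ce^{2mk}/\Delta_k^3$ queries of tolerance $\Delta_k/2$ suffice.

For VSTAT, whose parameter models the sample size, the relevant quantity is the squared Hellinger distance $\mathsf H_k^2=\int\big(\sqrt{dS_1^k}-\sqrt{dS_0^k}\big)^2$.

**Theorem 1.7 (VSTAT).** There is a universal $C$ such that the following holds for $m=1$, every $A$, and $C\le k\le n/C$.

1. If $1/N\ge C(\mathsf H_{Ck}^2+e^{-k})$, then testing requires $e^k/6$ queries to $\mathrm{VSTAT}(N)$.
2. If $N\ge C\log(4/\mathsf H_k^2)/\mathsf H_k^2$, then $CN^3e^{2k}$ queries to $\mathrm{VSTAT}(N)$ suffice.

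#### 1.1.3 Applications

**A Fixed Hidden Distribution.** When $A$ does not depend on $n$, the tradeoff has a closed form. Let $He_a$ denote the probabilists' Hermite polynomials.

**Corollary 1.8.** Fix a distribution $A$ on $\mathbb R$. Suppose that its first moment to differ from the Gaussian one has order $j$, that the difference is $\kappa$, and that $\mathbf E_A|t|^{j+1}<\infty$. Let $k=\ln Q$ satisfy $\log n\ll k\ll n$. The largest tolerance at which $Q$ queries solve the testing problem lies between $1-o(1)$ and $2+o(1)$ times
$$\frac{|\kappa|}{2}\ \mathbf E_{(g,g')\sim\mathcal N_2}\Big|\sum_{a+2b=j}\frac{(2k/n)^{a/2}\,(2n)^{-b/2}}{a!\,b!}He_a(g)He_b(g')\Big|.\tag{1}$$

For example, let $A$ be uniform on $\{\pm1\}$. Then (1) is asymptotic to $1/(\sqrt{2\pi e}\,n)$ for $k\ll\sqrt n$, and has order $(k/n)^2$ for $k\gg\sqrt n$. The theorem of [DKRS23] gives about $n^{-1/2}$ here. A dependence on parity like that in (1) is familiar from tensor PCA [DH21].

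**Learning Periodic Functions.** Let $x\sim\mathcal N_n$ and $y=\cos(\omega\langle v,x\rangle+\zeta)$, where the noise $\zeta$ is independent of $x$. For frequencies $\omega\gtrsim n^{c}$ and Gaussian noise, [DKRS23] proved that learning requires $2^{n^{\Omega(1)}}$ queries or tolerance $\exp(-n^{c'})$, for $c'<\min(2c,1/10)$. We obtain the optimal exponent, including its leading constant.

**Theorem 1.9.** For every $\epsilon>0$ there is $c>0$ such that the following holds for $1/c\le\omega^2\le cn$ and any law of $\zeta$, including $\zeta=0$. An SQ algorithm that achieves squared error at most $1/8$ with probability $2/3$ needs either tolerance below $e^{-(1/2-\epsilon)\omega^2}$ or $e^{cn}$ queries. For $\zeta=0$, error $o(1)$ is achievable with $O(n^2)$ queries of tolerance $e^{-\omega^2/2}/n^3$.

### 1.2 Technical Overview

Fix a query $f$ that succeeds on an $e^{-k}$ fraction of the directions $v$. As in statistical dimension arguments [FGRVX17], we average over those directions. Following [JKMS25], we also condition on the norm and the label. What remains is a function $h(s)$, the average value of $f$ on samples whose correlation with $v$ is exactly $s$.

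The usual approach expands $h$ in orthogonal polynomials and bounds each term against a moment of $A$. We instead prove a statement that does not involve $A$. Near the origin, and up to a tiny error, $h$ is the convolution of a function bounded by $1+\epsilon$ with a Gaussian of variance almost $1/(2k)$. This bounded function is a test on the sketch that does as well as $f$. The statement is in the spirit of Borell's theorem [Bor85], which identifies the extremal sets for one fixed correlation. Here all signed combinations of correlations must be handled at once.

We construct the test by running the heat equation backwards from $h$. There are three ingredients.

1. We bound the derivatives of $h$ at $0$, with the sharp exponential rate. This extends an estimate of Klartag and Regev [KR11] for $h(0)$.
2. A coupling of random pairs on the sphere transfers every estimate at $0$ to nearby points.
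3. The first two steps bound the test by $O(1/\epsilon)$. To reach $1+\epsilon$, we use isoperimetry to write $v$ as a typical vector plus a short one, as in Borell's treatment of Gaussian chaos (see [Led96]). The typical vector contributes little, and the short one turns the backward heat series into a probability density.

## 2 Preliminaries

Expectations and norms on $\mathbb S^{n-1}$ and $\mathbf O_{n,m}$ refer to the uniform probability measure.

**Spherical Models.** We prove Theorems 1.4–1.7 in a setting that retains only the rotational symmetry. Let $(w,s)$ be a random pair, with $w$ in a measurable space and $s$ in the unit ball of $\mathbb R^m$. Let $D_V$ be the law of $(w,\theta)$, where
$$\theta=Vs+\sqrt{1-\|s\|^2}\,u\tag{2}$$
and $u$ is an independent uniform unit vector orthogonal to the columns of $V$.

The null $D_0$ is any law under which $\theta$ is uniform and independent of $w$. For every $V$, the null also has the form (2), with $s$ distributed as $m$ coordinates of a uniform unit vector. The $k$-sketch is $(w,V^\top\theta+g/\sqrt{2k})$. By data processing, $\Delta_k$ and $\mathsf H_k$ are nondecreasing in $k$.

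NGCA is the case $w=(y,\|x\|)$ and $\theta=x/\|x\|$. Both $H_0$ and the spherical average of $\mathbf P^A_V$ are valid nulls.

**Basics of Spherical Harmonics.** For $f\in L^2(\mathbb S^{n-1})$, let $f_\ell$ be its component of degree $\ell$, viewed as a homogeneous harmonic polynomial on $\mathbb R^n$. Let $P_\ell$ be the Gegenbauer polynomial of parameter $\lambda=(n-2)/2$, normalized by $P_\ell(1)=1$. We write $(a)_j$ for the rising factorial.

**Fact 2.1** (see [DX13] for (a)–(d), and [Bec92] for (e)).

(a) If $(v,\theta)$ is a uniform pair of unit vectors with inner product $s$, and $\mu,f\in L^2$, then $\mathbf E[\mu(v)f(\theta)]=\sum_\ell\langle\mu_\ell,f_\ell\rangle P_\ell(s)$.

(b) For unit $u$, we have $f_\ell(u)=d_\ell\,\mathbf E_\theta[f(\theta)P_\ell(\langle u,\theta\rangle)]$, where $d_\ell\sim n^\ell/\ell!$ for fixed $\ell$.

(c) $P_\ell$ has the parity of $\ell$. The coefficient of $s^j$ in $P_{j+2i}$ is $(-1)^ib_{j,i}$, where
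$$b_{j,i}=\frac{(j+2i)!\,2^j(\lambda)_{j+i}}{i!\,j!\,(2\lambda)_{j+2i}}.$$
In particular, $n^{\ell/2}P_\ell(x/\sqrt n)\to He_\ell(x)$ coefficientwise as $n\to\infty$.

(d) $\mathbf E\|\nabla f_\ell\|^2=\ell(n+2\ell-2)\|f_\ell\|_2^2$, where $\nabla$ is the Euclidean gradient.

(e) $\|f_\ell\|_q\le(q-1)^{\ell/2}\|f_\ell\|_2$ for $q\ge2$.

**Fact 2.2** (Lévy; see [MS86]). If a closed set $G\subseteq\mathbb S^{n-1}$ has measure at least $1/2$, then the points at distance more than $R$ from $G$ have measure at most $e^{-(n-2)R^2/2}$.

We also use the tail bound
$$\Pr[\|X\|\ge a]\le 2^{m/2}e^{-a^2/4}.\tag{3}$$
For $X\sim\mathcal N_m$ it follows from $\mathbf E e^{\|X\|^2/4}=2^{m/2}$. It holds as well for $X=\sqrt n\,V^\top\theta$ with $\theta$ uniform, since the even moments of $\|X\|$ are then at most the Gaussian ones.

## 3 SQ-Hardness from the Sketch

A *$k$-weight* is a measurable function $\mu:\mathbf O_{n,m}\to[0,e^k]$ with $\mathbf E\mu\le1$. Our lower bounds follow from the next proposition, which replaces an arbitrary query by a test on the sketch.

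**Proposition 3.1.** Let $|f(w,\theta)|\le1$, and let $\mu$ be a $k$-weight with $\mathbf E\mu=1$. In each of the two cases below, there is a function $\phi$ with $|\phi|\le M$ such that
$$\mathbf E_V\big[\mu(V)\,\mathbf E_{D_V}f\big]-\mathbf E_{D_0}f\ \le\ \mathbf E_{S_1^K}\phi-\mathbf E_{S_0^K}\phi+\xi .$$

(a) Let $m=1$, $\epsilon\in(0,1)$ and $1/c\le k\le cn$, where $c=c(\epsilon)$ is small enough. Then we may take $M=1+\epsilon$, $K=(1+\epsilon)k$ and $\xi=e^{-ck}$.

(b) Let $k\ge C$ and $m+k\le n/C$, where $C$ is a large universal constant. Then we may take $M=2$, $K=Cmk$ and $\xi=e^{-k}$.

*Proof of part 1 of Theorems 1.4, 1.5 and 1.6.* The right-hand side in Proposition 3.1 is at most $\tau=2M\Delta_K+\xi$. Hence the set of $V$ with $\mathbf E_{D_V}f-\mathbf E_{D_0}f>\tau$ has measure less than $e^{-k}$, since otherwise its normalized indicator would violate the proposition. The same applies to $-f$, so
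$$\Pr_V\big[|\mathbf E_{D_V}f-\mathbf E_{D_0}f|>\tau\big]\le2e^{-k}.$$

Run an algorithm with $Q$ queries, answering each query by its expectation under $D_0$. This run is independent of $V$. Except with probability $2Qe^{-k}$, all the answers are also valid for $D_V$ at tolerance $\tau$. A successful tester therefore has $2Qe^{-k}\ge1/3$.

Case (b) now gives Theorem 1.6. For Theorem 1.4, apply case (a) with $\epsilon/2$ and $k/(1+\epsilon/2)$ in place of $\epsilon$ and $k$. The same choice with $D_0=\mathbf E_vD_v$ gives Theorem 1.5. ∎

It remains to prove Proposition 3.1.

### 3.1 Profiles and Their Derivatives

Call $f$ *admissible* if it is a polynomial on $\mathbb R^n$ with $|f|\le1$ on the sphere. For an admissible $f$ and a $k$-weight $\mu$, define
$$h(s)=\mathbf E_{V,u}\Big[\mu(V)\,f\big(Vs+\sqrt{1-\|s\|^2}\,u\big)\Big],$$
with $u$ as in (2). We call $h$ a *$k$-profile* in dimension $n$. Odd powers of $u$ average to zero, so $h$ is a polynomial of degree at most $\deg f$. Also $|h|\le1$ on the unit ball. By Hölder's inequality, every $k$-weight satisfies
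$$\mathbf E[\mu|F|]\le e^{k/q}\|F\|_q\qquad(q\ge1).\tag{4}$$

Set $B_0=1$ and $B_\ell=(2ek/\ell)^{\ell/2}$ for $\ell\ge1$.

**Lemma 3.2.** Let $m=1$, $10\le k\le n/100$ and $0\le j\le k/4$. Put $a_j=h^{(j)}(0)/j!$ and $E_j=e^{13(j+1)k/n}$. Then
$$|a_j-\mathbf E[\mu f_j]|\le(E_j-1)B_j\|f\|_2\qquad\text{and}\qquad|a_j|\le E_jB_j\|f\|_2 .$$

*Proof.* For $1\le\ell\le k$, apply (4) and Fact 2.1(e) with $F=\mu_\ell$ and $q=2k/\ell$. This gives $\|\mu_\ell\|_2\le B_\ell$, which also holds for $\ell=0$. So the second claim follows from the first.

By Fact 2.1(a) and (c),
$$a_j=\sum_{i\ge0}(-1)^ib_{j,i}\langle\mu_{j+2i},f_{j+2i}\rangle .$$
Writing $\ell=j+2i$, we have
$$\frac{b_{j,i+1}}{b_{j,i}}=\frac{\ell+2}{\ell+2-j}\cdot\frac{2\lambda+\ell+j}{2\lambda+\ell}\cdot\frac{\ell+1}{2\lambda+\ell+1}.$$
The three factors are at most $\frac{\ell+2}{2(i+1)}$, $2$ and $\frac{\ell+2}{n}$. The ratio is therefore at most $\frac{(\ell+2)^2}{(i+1)n}$.

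If $\ell\ge2j$, the ratio is also at most $1$. To see this, put $z=j/(\ell+1)\le1/2$. The first two factors have product at most $(1+2z)(1+z)\le1+4z\le1+\frac{2\lambda}{\ell+1}$, which is the reciprocal of the third.

Let $I\ge1$ be the largest integer with $L=j+2I\le k$. Then $L\ge2j$ and $\|\mu\|_2\le e^{k/2}\le(2e)^{k/2-1}\le B_L$. By Cauchy–Schwarz, the terms with $i\ge I$ contribute at most $b_{j,I}B_L\|f\|_2$. Setting $U_i=b_{j,i}B_{j+2i}$, we obtain
$$|a_j-b_{j,0}\mathbf E[\mu f_j]|\le\|f\|_2\sum_{i=1}^IU_i .$$

Since $B_{\ell+2}/B_\ell\le2ek/(\ell+2)$, we have $U_{i+1}/U_i\le\frac{4ek}{n}\cdot\frac{j/2+i+1}{i+1}$. The binomial series gives
$$\sum_{i\ge1}U_i\le b_{j,0}B_j\big((1-4ek/n)^{-j/2-1}-1\big).$$
Finally, $1\le b_{j,0}=\prod_{a<j}\frac{2\lambda+2a}{2\lambda+a}\le e^{jk/n}$ and $(1-4ek/n)^{-1}\le e^{13k/n}$. Thus $b_{j,0}(1-4ek/n)^{-j/2-1}\le E_j$, and the first claim follows. ∎

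The next lemma moves any point to the origin at the cost of one dimension.

**Lemma 3.3.** Let $m=1$, $|s_0|<1$ and $\gamma\in(0,1]$, and let $h$ be a $k$-profile. There are $(k+\ln(1/\gamma))$-profiles $h_z$ in dimension $n-1$ and numbers $\alpha_z>0$, indexed by a random $z$, such that $\mathbf E\alpha_z\le1+\gamma$ and
$$h^{(j)}(s_0)=(1-|s_0|)^{-j}\,\mathbf E_z\big[\alpha_zh_z^{(j)}(0)\big]\qquad\text{for all }j\ge0 .$$

*Proof.* Put $\beta=|s_0|$. Let $z$ be a uniform unit vector, and let $(v',\theta')$ be a uniform pair of unit vectors in $z^\perp$ with inner product $s$. Define
$$v=\sqrt\beta\,z+\sqrt{1-\beta}\,v',\qquad\theta=\mathrm{sign}(s_0)\sqrt\beta\,z+\sqrt{1-\beta}\,\theta'.$$
The law of $(v,\theta)$ is rotation invariant, and $\langle v,\theta\rangle=s_0+(1-\beta)s$.

Let $\alpha_z=\gamma+\mathbf E[\mu(v)\mid z]$. For fixed $z$, the function $v'\mapsto\mu(v)/\alpha_z$ is a $(k+\ln(1/\gamma))$-weight, and $\theta'\mapsto f(\theta)$ is admissible. Their profile $h_z$ satisfies $h(s_0+(1-\beta)s)=\mathbf E_z[\alpha_zh_z(s)]$. This is an identity between polynomials of bounded degree, so we may compare coefficients. ∎

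**Corollary 3.4.** There is a universal $C_0$ such that the following holds for $k\ge1$ and $m+k\le n/C_0$. For every $k$-profile $h$, unit vector $b\in\mathbb R^m$, $\|s\|\le1/2$ and $1\le j\le4k$,
$$|\partial_b^jh(s)|\le(C_0kj)^{j/2}.$$
If $m=1$, then also $|h^{(j)}(0)|\le2(C_0kj)^{j/2}\|f\|_2$ for $0\le j\le4k$, where $0^0=1$.

*Proof.* A $k$-weight is also a $16k$-weight. For $m=1$, both claims follow from Lemma 3.2 with parameter $16k$, Lemma 3.3 with $\gamma=1$, and $j!\le j^j$.

For general $m$, rotate $\mathbb R^m$ so that $b=e_1$. Write $s=(s_1,s')$ and $V=(v,V')$, and put $\rho=\sqrt{1-\|s'\|^2}$. Then $\rho\ge1/2$ and $|s_1/\rho|\le1/2$. Given $V'$, the vector (2) equals $V's'+\rho\theta'$, where $(v,\theta')$ is a uniform pair orthogonal to $V'$ with inner product $s_1/\rho$. For fixed $s'$ we therefore have
$$h(s)=\mathbf E_{V'}[\alpha_{V'}h_{V'}(s_1/\rho)],\qquad\alpha_{V'}=1+\mathbf E[\mu\mid V'],$$
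where each $h_{V'}$ is a univariate $k$-profile in dimension $n-m+1$. Apply the case $m=1$ and enlarge $C_0$. ∎

### 3.2 Running the Heat Equation Backwards

Let $\mathsf L$ be the Laplacian on $\mathbb R^m$. For an integer $J\ge1$, define the truncated backward heat operator
$$\mathcal D_th=\sum_{j<J}\frac{(-t/2)^j}{j!}\,\mathsf L^jh .$$
The next lemma is the source of both sharp constants in Theorem 1.4.

**Lemma 3.5.** For every $\epsilon\in(0,1)$ there is $c>0$ with the following property. Let $m=1$, $1/c\le k\le cn$, $k/100\le J\le k/8$ and $0\le2kt\le1-\epsilon$. Then every $k$-profile satisfies $|\mathcal D_th(0)|\le1+\epsilon$ and
$$\frac{(t/2)^j}{j!}|h^{(2j)}(0)|\le2(1-\epsilon/2)^j\qquad(0\le j\le J).\tag{5}$$

*Proof.* In this proof, implied constants depend only on $\epsilon$, and $o(1)$ refers to $c\to0$.

The left side of (5) equals $t^j(2j-1)!!\,|a_{2j}|$. Stirling's formula gives $(2j-1)!!\le\sqrt2(2j/e)^j$, so $(2j-1)!!\,B_{2j}\le\sqrt2(2k)^j$. By Lemma 3.2, the left side is at most $\sqrt2(1-\epsilon)^je^{13(2j+1)c}$. This proves (5) for small $c$.

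Fix $J_0=J_0(\epsilon)$ with $\sum_{j\ge J_0}(1-\epsilon/2)^j\le\epsilon/4$. For small $c$ we have $J\ge J_0$. Define a polynomial on $\mathbb R^n$ by
$$\Phi=\sum_{j<J_0}(-t)^j(2j-1)!!\,f_{2j}.$$
Using (5) for $j\ge J_0$ and the first bound of Lemma 3.2 for $j<J_0$, we get
$$|\mathcal D_th(0)|\le\mathbf E[\mu|\Phi|]+\epsilon/2+o(1).$$
It suffices to show that $\mathbf E[\mu|\Phi|]\le1+\epsilon/4+o(1)$. Let $R^2=(2+\epsilon)k/n$.

**$\Phi$ is bounded on short vectors.** Let $a=\|a\|u$, with $u$ a unit vector and $\|a\|\le R$. Put $\gamma=tn\|a\|^2\le1-\epsilon/2$. By homogeneity, Fact 2.1(b) and $|f|\le1$,
$$|\Phi(a)|\le\mathbf E_\theta\Big|\sum_{j<J_0}(-\gamma)^j(2j-1)!!\,n^{-j}d_{2j}P_{2j}(\langle u,\theta\rangle)\Big|.$$
As $n\to\infty$, the variable $\sqrt n\langle u,\theta\rangle$ converges to $g\sim\mathcal N_1$, together with all its moments. By Fact 2.1(b) and (c), the right side equals
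$$\mathbf E\Big|\sum_{j<J_0}\frac{(-\gamma)^j(2j-1)!!}{(2j)!}He_{2j}(g)\Big|+o(1),$$
uniformly in $\gamma$.

Under $\mathcal N(0,1-\gamma)$, the polynomial $He_{2j}$ has mean $(-\gamma)^j(2j-1)!!$. So the full series is the Hermite expansion of the density of $\mathcal N(0,1-\gamma)$ relative to $\mathcal N_1$, and it has $L^1$ norm $1$. Its $j$-th term has $L^2$ norm $\gamma^j(2j-1)!!/\sqrt{(2j)!}\le\gamma^j$. Hence
$$\sup_{\|a\|\le R}|\Phi(a)|\le1+\epsilon/4+o(1).\tag{6}$$

**Adding a typical unit vector changes little.** Let $\ell<2J_0$ and let $v_0$ be uniform on the sphere. By Taylor's formula and homogeneity,
$$f_\ell(v_0+a)-f_\ell(a)=\sum_{i<\ell}\frac1{i!}\langle\nabla^if_\ell(v_0),a^{\otimes i}\rangle .$$
Partial derivatives of $f_\ell$ are again homogeneous and harmonic. Iterating Fact 2.1(d) gives $\mathbf E\|\nabla^if_\ell(v_0)\|_F^2=O(n^i)$. Since $nR^2=O(k)$, the supremum over $\|a\|\le R$ of the absolute value of the sum has expectation $O(k^{(\ell-1)/2})$. The coefficient of $f_\ell$ in $\Phi$ is $O(k^{-\ell/2})$. By Markov's inequality, there is a closed set $G$ of measure at least $1/2$ such that
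$$\sup_{\|a\|\le R}|\Phi(v_0+a)-\Phi(a)|=O(k^{-1/2})\qquad\text{for all }v_0\in G .\tag{7}$$

**The remaining directions are negligible.** By (6) and (7), $|\Phi(v)|\le1+\epsilon/4+o(1)$ whenever $v$ is within distance $R$ of $G$. By Fact 2.2, the set $G'$ of all other unit vectors has measure $o(e^{-k})$, so $\mathbf E[\mu1_{G'}]=o(1)$. By (4) with $q=k$ and Fact 2.1(e), we have $\mathbf E[\mu\Phi^2]\le e\|\Phi\|_{2k}^2=O(1)$. Cauchy–Schwarz gives $\mathbf E[\mu|\Phi|1_{G'}]=o(1)$, which completes the proof. ∎

Our estimates hold only near the origin, while the alternative may put $s$ anywhere in the unit ball. The following one-sided construction deals with this.

**Lemma 3.6.** Let $h$ be a polynomial with $|h|\le1$ on the unit ball of $\mathbb R^m$. Let $\delta,T>0$ and $M\ge1$. Suppose that for all $\|s\|\le4\delta$ and $0\le t\le T$,
$$|\mathcal D_th(s)|\le M\qquad\text{and}\qquad\frac{(T/2)^J}{J!}|\mathsf L^Jh(s)|\le\xi_0 .$$
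Define $\phi(s)=\mathcal D_Th(s)$ if $\|s\|\le2\delta$, and $\phi(s)=M$ otherwise. Let $\xi_1=\xi_0+4M2^{m/2}e^{-\delta^2/(4T)}$. Then, for $g\sim\mathcal N_m$,
$$\mathbf E\phi(s+\sqrt Tg)\ge h(s)-\xi_1\quad\text{if }\|s\|\le1,\qquad\mathbf E\phi(s+\sqrt Tg)\le h(s)+\xi_1\quad\text{if }\|s\|\le\delta .$$

*Proof.* Let $W$ be a standard Brownian motion in $\mathbb R^m$, and let $\mathcal E$ be the event that $\|W_t\|<\delta$ for all $t\le T$. By Lévy's maximal inequality and (3), $\Pr[\mathcal E^c]\le2\cdot2^{m/2}e^{-\delta^2/(4T)}$.

If $3\delta<\|s\|\le1$, then $\phi(s+W_T)=M\ge h(s)$ on $\mathcal E$, and the claim follows.

Now let $\|s\|\le3\delta$. Let $T'$ be the minimum of $T$ and the first time that $\|W_t\|=\delta$. Put $X=\mathcal D_{T'}h(s+W_{T'})$, so that $|X|\le M$. The sum defining $\mathcal D_t$ telescopes:
$$\Big(\partial_t+\frac12\mathsf L\Big)\mathcal D_th=\frac12\cdot\frac{(-t/2)^{J-1}}{(J-1)!}\,\mathsf L^Jh .$$
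Itô's formula therefore gives $|\mathbf EX-h(s)|\le\xi_0$. On $\mathcal E$ we have $\phi(s+W_T)\ge X$, with equality if $\|s\|\le\delta$. Off $\mathcal E$, the two differ by at most $2M$. ∎

### 3.3 Proof of Proposition 3.1

For each $w$, define $\tilde h_w$ by the formula for a profile, using $\mu$ and $f(w,\cdot)$. Both hypotheses have the form (2), and $\mathbf E\mu=1$. Hence the left side of the proposition equals
$$\mathbf E_1[\tilde h_w(s)]-\mathbf E_0[\tilde h_w(s)],$$
where $\mathbf E_1$ and $\mathbf E_0$ refer to the laws of $(w,s)$ under the alternative and the null.

Fix a sequence of admissible polynomials that is $L^2$-dense among functions bounded by $1$. For each $w$, take the first one within $L^2$ distance $e^{-3k}$ of $f(w,\cdot)$, and let $h_w$ be its profile. This choice is measurable in $w$. For fixed $s$ and uniform $V$, the vector (2) is uniform on the sphere. So Cauchy–Schwarz gives $|h_w(s)-\tilde h_w(s)|\le e^{-3k}\|\mu\|_2\le e^{-2k}$ at every $s$.

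Set $T=1/(2K)$. Suppose that every $k$-profile satisfies the hypotheses of Lemma 3.6 with common parameters, and let $\phi(w,\cdot)$ be the function that the lemma assigns to $h_w$. Use its lower bound under the alternative, and its upper bound together with (3) under the null. This proves the desired inequality with additive error
$$2\xi_1+2M2^{m/2}e^{-\delta^2n/4}+2e^{-2k}.\tag{8}$$
It remains to check the hypotheses and to bound (8).

**Case (a).** Take $\delta=\epsilon/100$, $J=\lfloor k/10\rfloor$, $\gamma=\epsilon/3$ and $k'=k+\ln(1/\gamma)$. For $|s_0|\le4\delta$ and $t\le T$, Lemma 3.3 gives
$$\mathcal D_th(s_0)=\mathbf E_z[\alpha_z\mathcal D_{t'}h_z(0)],\qquad t'=t/(1-|s_0|)^2 .$$
When $c$ is small,
$$2k't'\le\frac{k'/k}{(1+\epsilon)(1-4\delta)^2}\le1-\epsilon/3 .$$
So Lemma 3.5 applies to each $h_z$, with parameters $\epsilon/3$ and $k'$. It gives $|\mathcal D_th(s_0)|\le(1+\epsilon/3)^2\le1+\epsilon$. In the same way, (5) with $j=J$ allows $\xi_0=4(1-\epsilon/6)^J$. Every term in (8) is $e^{-\Omega_\epsilon(k)}$, so (8) is at most $e^{-ck}$ for small $c$.

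**Case (b).** Take $\delta=1/8$ and $J=\lceil k\rceil$. For $g\sim\mathcal N_m$ we have
$$\mathsf L^jh=\frac{\mathbf E[\partial_g^{2j}h]}{(2j-1)!!}\qquad\text{and}\qquad\mathbf E\|g\|^{2j}\le m^j(2j-1)!! .$$
By Corollary 3.4, for $\|s\|\le1/2$, $t\le T$ and $1\le j\le J$,
$$\frac{(t/2)^j}{j!}|\mathsf L^jh(s)|\le\frac{(C_0mkTj)^j}{j!}\le(eC_0mkT)^j\le10^{-j},$$
provided $C$ is large. Thus $M=2$ and $\xi_0=10^{-k}$ are valid, and (8) is at most $e^{-k}$ for large $C$. ∎

## 4 The Optimality of the Lower Bound

Let $\psi$ be a bounded function of the $k$-sketch. For a matrix $Z\in\mathbb R^{n\times m}$, define the query
$$f_Z(w,\theta)=\psi\big(w,\ Z^\top\theta/\sqrt{2k}\big).$$
Let $G$ be a standard Gaussian $n\times m$ matrix. For every unit vector $\theta$, we have $G^\top\theta\sim\mathcal N_m$. So the choice $Z=\sqrt{2k}\,V+G$ reproduces the sketch exactly:
$$\mathbf E_Z\mathbf E_{D_V}f_Z=\mathbf E_{S_1^k}\psi,\qquad\mathbf E_Z\mathbf E_{D_0}f_Z=\mathbf E_{S_0^k}\psi .\tag{9}$$
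The algorithm does not know $V$, so it uses $G$ in place of $Z$. The next lemma bounds the cost of doing so.

**Lemma 4.1.** Let $|F|\le2$ and $\mathbf E F(\sqrt{2k}\,V+G)\ge2\beta>0$. For every $\epsilon\in(0,1)$,
$$\Pr[F(G)>2(1-\epsilon)\beta]\ge(\epsilon\beta)^{1+1/\epsilon}e^{-(1+\epsilon)mk}.$$

*Proof.* Call this probability $p$. Under the shifted Gaussian, the same event has probability at least $\epsilon\beta$. The likelihood ratio of the shift has $L^{1+\epsilon}$ norm $e^{\epsilon mk}$. Hölder's inequality gives $\epsilon\beta\le e^{\epsilon mk}p^{\epsilon/(1+\epsilon)}$. ∎

*Proof of part 2 of Theorems 1.4 and 1.6.* Choose $\psi$ with $|\psi|\le1$ and $\mathbf E_{S_1^k}\psi-\mathbf E_{S_0^k}\psi=2\Delta_k$. By (9), Lemma 4.1 applies to $F(Z)=\mathbf E_{D_V}f_Z-\mathbf E_{D_0}f_Z$ with $\beta=\Delta_k$. Let $p$ be the lower bound that it gives.

Query $f_G$ for $\lceil2/p\rceil$ independent Gaussian matrices $G$, with tolerance $\tau=(1-\epsilon)\Delta_k$. Report $H_1$ if some answer differs from $\mathbf E_{D_0}f_G$ by more than $\tau$. This never happens under $H_0$. Under $H_1$, with probability at least $1-e^{-2}$ some query has $F(G)>2\tau$, and then it must happen.

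Taking $\epsilon=1/2$ proves Theorem 1.6. For Theorem 1.4, use $\epsilon/2$ in place of $\epsilon$, and use $\Delta_k\ge e^{-ck}$ with $c$ small. ∎

## Appendix A: Omitted Proofs of the Extensions

### A.1 Proof of Theorem 1.5, Part 2

Write $\Delta=\Delta_k^\circ$ and $D_0=\mathbf E_vD_v$. We may assume that $\epsilon$ is small, and it suffices to prove the claim with $O(\epsilon)$ in place of $\epsilon$.

**A Lipschitz test.** Start from an optimal test on the sketch. Average it over shifts of its last argument that are uniform in $[-a,a]$, where $a=\epsilon\Delta/(2\sqrt{2k})$. Each such shift moves either sketch law by at most $a\sqrt{2k}$ in $L^1$. The resulting test $\psi$ has advantage at least $(2-\epsilon)\Delta$, and the query $f_z$ is $2/(\epsilon\Delta)$-Lipschitz in $z$.

Let $z=\sqrt{2k}\,v+g$ with $g\sim\mathcal N_n$. Except with probability $e^{-\Omega_\epsilon(k)}\le\epsilon\Delta/2$,
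$$\|z\|\le2\sqrt n\qquad\text{and}\qquad|\langle z,v\rangle|/\|z\|\le(1+\epsilon)\sqrt{2k/n}.$$
By (9), some such $z$ has $\mathbf E_{D_v}f_z-\mathbf E_{D_0}f_z\ge(2-2\epsilon)\Delta$. Let $R$ be its norm, which can be chosen independently of $v$. By rotation invariance, there is a function $F$ such that
$$\mathbf E_{D_v}f_{Ru}-\mathbf E_{D_0}f_{Ru}=F(\langle u,v\rangle)\qquad\text{for all unit vectors }u,v .$$
It has three properties.

- By the choice of $R$, $F(\rho_1)\ge(2-2\epsilon)\Delta$ for some $|\rho_1|\le(1+\epsilon)\sqrt{2k/n}$.
- $F(\rho_0)\le\epsilon\Delta$ for some $|\rho_0|\le\epsilon\sqrt{2k/n}$. Indeed $\mathbf E_vF(\langle u,v\rangle)=0$, and by (3) the inner product leaves this range with probability at most $\epsilon\Delta/4$.
- $F(\cos\vartheta)$ is $4\sqrt n/(\epsilon\Delta)$-Lipschitz in $\vartheta$. Put $\gamma=\epsilon^2\Delta^2/(8\sqrt n)$. Then moving $v$ by $\gamma$, or moving an inner product within $[-1/2,1/2]$ by $\gamma$, changes the value of $F$ by at most $\epsilon\Delta$.

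**Separating two candidates.** Let $v'$ be a unit vector with $|\langle v,v'\rangle|\le\eta$. Say that $u$ *excludes* $v'$ if $|\langle u,v\rangle-\rho_1|\le\gamma$ and $|\langle u,v'\rangle-\rho_0|\le\gamma$. In that case,
$$F(\langle u,v\rangle)-F(\langle u,v'\rangle)\ge(2-5\epsilon)\Delta .$$

The projection $\bar u$ of a uniform $u$ on the span of $v$ and $v'$ has density $\frac{n-2}{2\pi}(1-\|\bar u\|^2)^{(n-4)/2}$. The two constraints define a region of area at least $4\gamma^2$, on which
$$\|\bar u\|\le\frac{|\rho_0|+|\rho_1|+2\gamma}{\sqrt{1-\eta^2}}\le(1+3\epsilon)\sqrt{\frac{2k}{n(1-\eta^2)}}.$$
Since $n\gamma^2=\epsilon^4\Delta^4/64$ and $\Delta\ge e^{-ck}$, a uniform $u$ excludes $v'$ with probability at least $p=e^{-(1+O(\epsilon))k/(1-\eta^2)}$.

**The algorithm.** Take a $\gamma$-net of the sphere of size at most $(3/\gamma)^n$. Query $f_{Ru}$ with tolerance $\tau=(1-4\epsilon)\Delta$ for $\lceil2n\ln(3/\gamma)/p\rceil\le n^2/p$ independent uniform vectors $u$. Output any net point $v'$ for which all the values $\mathbf E_{D_{v'}}f_{Ru}$ are within $\tau+\epsilon\Delta$ of the answers.

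The net point nearest to $v$ qualifies. An excluded point does not, because $(2-5\epsilon)\Delta>2\tau+\epsilon\Delta$. By a union bound, with probability at least $2/3$ every net point with $|\langle v,v'\rangle|\le\eta$ is excluded. ∎

### A.2 Proof of Theorem 1.7

**Claim A.1.** For $m=1$, the function $\phi$ constructed in Proposition 3.1(b) satisfies $\mathbf E_{S_0^K}\phi^2=O(\mathbf E_{D_0}f^2+e^{-k})$.

*Proof.* Fix $w$, write $h=h_w$, and let $\sigma_w=\|f(w,\cdot)\|_2+e^{-3k}$. Put $M_i=|h^{(i)}(0)|$ for $i<2J$, and $M_{2J}=\sup_{|s|\le1/2}|h^{(2J)}(s)|$. Applying Taylor's theorem to each $h^{(2j)}$ gives, for $|z|\le1/4$,
$$|\mathcal D_Th(z)|\le\sum_{i\le2J}M_i\sum_{2j\le i}\frac{(T/2)^j|z|^{i-2j}}{j!\,(i-2j)!}=\sum_{i\le2J}\frac{M_i}{i!}\,\mathbf E_g\big(|z|+\sqrt Tg\big)^i .$$

Under $S_0^K$, the last coordinate $z$ is independent of $w$, and $\|z\|_{2i}\le\sqrt{2i}\,(n^{-1/2}+\sqrt T)$. So the $i$-th term has $L^2$ norm at most
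$$M_i\,(2i)^{i/2}\,(n^{-1/2}+2\sqrt T)^i/i! .$$
Recall that $k/n$ and $kT$ are at most $1/C$. By Corollary 3.4, for large $C$ this norm is at most $2\cdot10^{-i}\sigma_w$ if $i<2J$, and at most $10^{-2J}$ if $i=2J$. Finally, $|\phi|\le2$, and $\Pr[|z|>1/4]\le e^{-k}$ by (3). Sum the norms, square, and average over $w$. ∎

**Lower bound.** Let $0\le f\le1$, and write $p_0=\mathbf E_{D_0}f$ and $p_v=\mathbf E_{D_v}f$. Replacing $f$ by $1-f$ if necessary, assume $p_0\le1/2$. Let $q_0,q_1$ be densities of the two sketch laws. From
$$q_1-q_0=2\sqrt{q_0}(\sqrt{q_1}-\sqrt{q_0})+(\sqrt{q_1}-\sqrt{q_0})^2$$
we obtain
$$\mathbf E_{S_1^K}\phi-\mathbf E_{S_0^K}\phi\le2\mathsf H_K\big(\mathbf E_{S_0^K}\phi^2\big)^{1/2}+2\mathsf H_K^2 .$$
Apply Proposition 3.1(b) and Claim A.1 to $\pm f$, and use normalized indicators as in Section 3. If the constant in the theorem is large enough, then except with probability $2e^{-k}$,
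$$|p_v-p_0|\le\tfrac1{10}\big(\sqrt{p_0/N}+1/N\big).$$

If $p_0\le1/N$, this is at most $1/N$. Otherwise it is at most $\frac15\sqrt{p_0/N}\le p_0/5$. In that case $p_v(1-p_v)\ge p_0/4$, so $|p_v-p_0|\le\sqrt{p_v(1-p_v)/N}$. Either way $p_0$ is a valid answer for $D_v$, and the union bound of Section 3 finishes the proof.

**Upper bound.** Write $\mathsf H=\mathsf H_k$. We first find an event $E$ with
$$\Big(\sqrt{S_1^k(E)}-\sqrt{S_0^k(E)}\Big)^2\ge2\beta,\qquad\beta=\Omega\big(\mathsf H^2/\log(4/\mathsf H^2)\big).$$
Such an event is known to exist [PJL24], and we include a short argument. Let $q_0,q_1$ now be densities of $S_0^k,S_1^k$, and let $d=|q_1-q_0|/(q_1+q_0)$. Then $\mathsf H^2\le\int d^2(q_0+q_1)$, and the region $d\le\mathsf H/2$ contributes at most $\mathsf H^2/2$. Split the rest into $O(\log(4/\mathsf H^2))$ classes, according to the sign of $q_1-q_0$ and a dyadic range $a<d\le2a$. For the class $E$ that contributes most, $a^2(S_0^k(E)+S_1^k(E))=\Omega(\mathsf H^2/\log(4/\mathsf H^2))$. The left side of the display is at least half of this quantity.

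Take $\psi=1_E$ and $F(z)=\big(\sqrt{\mathbf E_{D_v}f_z}-\sqrt{\mathbf E_{D_0}f_z}\big)^2$. The function $(\sqrt a-\sqrt b)^2$ is jointly convex, so (9) gives $\mathbf EF(\sqrt{2k}\,v+g)\ge2\beta$. By Lemma 4.1 with $\epsilon=1/2$, among $O(e^{2k}/\beta^3)$ independent Gaussian vectors $g$, one has $F(g)>\beta$ with probability $2/3$.

As observed in [Fel17], VSTAT controls square roots: an answer $\hat p$ to a query of mean $p$ satisfies $|\sqrt{\max(\hat p,0)}-\sqrt p|\le N^{-1/2}$. For $N\ge4/\beta$, we report $H_1$ when some answer violates this inequality with $p=\mathbf E_{D_0}f_g$. This never happens under $H_0$, and it must happen when $F(g)>\beta$. ∎

## Appendix B: Omitted Details on Applications

Let $\varphi$ denote the density of $\mathcal N_1$.

### B.1 Proof of Corollary 1.8

Put $\rho=\sqrt{2k/n}$ and $\eta=\max(\rho,n^{-1/4})$. By equivalence of norms on polynomials of degree at most $j$, the quantity (1) has order
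$$\max_{a+2b=j}\rho^an^{-b/2}\ \ge\ \rho\,\eta^{j-1}.$$
For the same reason, it changes by a factor $1+O(\epsilon)$ when $k$ changes by a factor $1+\epsilon$. It is also at least $n^{-O(1)}=e^{-o(k)}$. By Theorem 1.4, it suffices to show that $\Delta_k$ is asymptotic to (1).

Let $\tilde\Delta(\rho)$ be the total variation distance between the laws of $(t^2+\chi^2_{n-1},\ \rho t+g)$ for $t\sim A$ and for $t\sim\mathcal N_1$. Given $\|x\|=r$, the sketch is this experiment with parameter $\sqrt{2k}/r$. By data processing, the contribution of each $r$ is nondecreasing in the parameter.

The null gives mass $e^{-\Omega(\sqrt n)}$ to the region $|r/\sqrt n-1|>n^{-1/4}$. Up to that error, the contribution of this region is half its mass under the alternative, whatever the parameter. So, up to $e^{-\Omega(\sqrt n)}$, the distance $\Delta_k$ lies between two values of the form $\tilde\Delta((1+o(1))\rho)$. It remains to evaluate $\tilde\Delta(\rho)$.

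Let $q_n$ be the density of $(\chi_{n-1}^2-n)/\sqrt{2n}$. For each fixed $b$, we have $q_n^{(b)}\to\varphi^{(b)}$ in $L^1$. For $b\le1$ this follows from Stirling's formula, unimodality and Scheffé's lemma. For larger $b$, write $q_n$ as a convolution of $b$ rescaled Gamma densities and differentiate each once.

Given $t$, the rescaled observation has density
$$\varphi(z-\rho t)\,q_n\Big(z'-\frac{t^2}{\sqrt{2n}}\Big)=\sum_{a+2b\le j}t^{a+2b}\,\frac{(-\rho)^a(-1/\sqrt{2n})^b}{a!\,b!}\,\varphi^{(a)}(z)\,q_n^{(b)}(z')+\mathcal R_t(z,z').$$
Here $\|\mathcal R_t\|_1=O((\eta|t|)^{j+1})$, by Taylor's theorem when $\eta|t|\le1$ and by the triangle inequality otherwise.

Integrate against $A-\mathcal N_1$. The terms with $a+2b<j$ vanish. Since $(-1)^a\varphi^{(a)}=He_a\varphi$, half the $L^1$ norm of the sum of the terms with $a+2b=j$ is asymptotic to (1). The remainder is $O(\eta^{j+1})$. This is negligible because $\eta^2/\rho=\max(\rho,(2k)^{-1/2})\to0$. ∎

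### B.2 Proof of Theorem 1.9

**Reduction to testing.** We may assume that $\epsilon$ is small. In the setting of Section 2, take the null in which $x\sim\mathcal N_n$ and $y$ is the cosine of an independent uniform angle. Under this null, every hypothesis has squared error at least $1/2$. After clipping the learner's output to $[-1,1]$, one further query of constant tolerance solves the testing problem. By Theorem 1.4, it remains to bound $\Delta_k$ for $k=c_1n$, where $c_1\le\epsilon$ is a small constant.

**Bounding the sketch distance.** Write $r=\|x\|$ and $s=\langle v,x\rangle/r$. These are independent, and $s$ has density $c_n(1-s^2)^{(n-3)/2}$. The label is a randomized function of the phase $\omega rs\bmod2\pi$, and a uniform independent phase produces the null. Expand the conditional law of the phase, given the unlabeled sketch, in a Fourier series. By data processing,
$$\Delta_k\le\sum_{l\ge1}\mathbf E_r\,I(l\omega r),\qquad I(\xi)=\int_{\mathbb R}\Big|\int_{-1}^1e^{i\xi s}\,c_n(1-s^2)^{\frac{n-3}2}\,\varphi(z-\sqrt{2k}\,s)\,ds\Big|\,dz .$$

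Let $b=\omega/\sqrt n$. The inner integrand is holomorphic in the unit disc and continuous on its closure. We may therefore move the contour to the arc $s=(u+ib)/(1+ibu)$, for $u\in[-1,1]$. On this arc,
$$|1-s^2|\le(1+b^2)(1-u^2),\qquad\Big|\frac{ds}{du}\Big|\le1+b^2,\qquad\frac{b(1-u^2)}{1+b^2}\le\operatorname{Im}s\le b .$$
Also $\int|\varphi(z-\sqrt{2k}\,s)|\,dz=e^{k(\operatorname{Im}s)^2}$.

Let $u$ now be a coordinate of a uniform unit vector, independent of $r$, and put $Y=\frac{r(1-u^2)}{\sqrt n(1+b^2)}$. The bounds above give
$$\Delta_k\le e^{(n/2+k)b^2}\sum_{l\ge1}\mathbf E\,e^{-l\omega^2Y}\le e^{(1/2+\epsilon)\omega^2}\,\mathbf E\Big[\frac1{e^{\omega^2Y}-1}\Big].$$
For small $c$, we have $\Pr[Y<1-\epsilon]\le e^{-\Omega_\epsilon(n)}$ and $\mathbf EY^{-2}=O(1)$. Using $e^a-1\ge a$ and Cauchy–Schwarz on the event $Y<1-\epsilon$, the last expectation is at most $2e^{-(1-\epsilon)\omega^2}+e^{-\Omega_\epsilon(n)}$.

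Since $\omega^2\le cn$, we conclude that $\Delta_k\le3e^{-(1/2-2\epsilon)\omega^2}$. The additive term $e^{-\Omega(k)}$ in Theorem 1.4 is smaller than this bound when $c\ll c_1$. Rescaling $\epsilon$ proves the lower bound.

**The algorithm.** For $\zeta=0$ and $a\in\mathbb R^n$,
$$\mathbf E\big[y\cos(\langle a,x\rangle/\omega)\big]=e^{-\omega^2/2-\|a\|^2/(2\omega^2)}\cosh\langle a,v\rangle .$$
Make this query for all $a=e_i\pm e_j$, with tolerance $e^{-\omega^2/2}/n^3$. The answers determine each $\langle a,v\rangle^2$, and hence each entry of $vv^\top$, to within $O(n^{-3})$. A top eigenvector $\hat v$ of the estimated matrix is within $O(n^{-2})$ of $\pm v$. The hypothesis $\cos(\omega\langle\hat v,x\rangle)$ then has squared error $o(1)$. ∎
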